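# The Best Diagonal for Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for sparse portfolio selection rest on the perspective reformulation, which begins by extracting a diagonal matrix from the ridge-regularized covariance matrix. Bertsimas and Cory-Wright asked which diagonal is best. Existing answers optimize the root bound or the trace. We determine, up to logarithmic factors in the exponent, how small the whole branch-and-bound tree can be made. Our setting is an approximate factor model with hedgeable factors, an arbitrary residual covariance of bounded norm, and slightly noisy expected returns. With $n$ securities and ridge parameter $\gamma$, a diagonal computed from the covariance matrix alone can require $\exp(\Omega(\gamma n))$ nodes. We prove that, with high probability, another diagonal requires only $\exp(\tilde O(1+\gamma^2n))$, and we give an exact algorithm with this running time. On some instances no diagonal does better, even if it is changed at every node. At the customary scale $\gamma\asymp n^{-1/2}$, the cost of certifying optimality falls from $\exp(\Omega(\sqrt n))$ to quasi-polynomial.

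**Key words:** sparse portfolio selection, perspective reformulation, branch-and-bound, smoothed analysis.

## 1. Introduction

In the model of Markowitz (1952), an investor divides a unit of capital among $n$ securities with expected returns $\mu$ and covariance matrix $\Sigma\succeq0$, trading return against variance at a rate $\sigma>0$. Following Bienstock (1996), practical versions add $m$ linear inequalities and allow at most $k$ positions. Bertsimas and Cory-Wright (2022) also add a ridge term. With $Q:=\sigma\Sigma+I/\gamma$, their problem is

$$F^\star=\min_{x\ge0}\ F(x):=\tfrac12x^\top Qx-\mu^\top x\quad\text{s.t.}\quad l\le Ax\le u,\quad e^\top x=1,\quad\|x\|_0\le k.\tag{1}$$

Leading exact methods, including theirs, use the perspective reformulation. Call a diagonal matrix $D$ *admissible* if $0\preceq D\preceq Q$, and define the convex function

$$F_D(x,z):=F(x)+\tfrac12\sum_iD_{ii}\,x_i^2\left(\frac1{z_i}-1\right),\tag{2}$$

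where $z_i=0$ forces $x_i=0$ and contributes nothing to the sum.

A *node* $\nu$ fixes some of the $z_i$ to 0 or 1. Its *bound* $b_D(\nu)$ is the infimum of $F_D$ over all $x\ge0$ satisfying the linear constraints and all $z\in[0,1]^n$ which agree with $\nu$ and satisfy $e^\top z=k$. A *$D$-tree* is a tree which branches on the variables $z_i$ and whose leaves all have bound at least $F^\star$. It is the certificate of optimality which branch-and-bound produces.

Bertsimas and Cory-Wright ask which $D$ one should use. They regard the diagonal with the best root bound (Zheng et al. 2014) as only a partial answer, and it was usually slower in their experiments. We answer the question in terms of the size of the tree.

### 1.1. Problem Formulation and Main Contributions

We work in an approximate factor model (Chamberlain and Rothschild 1983), where $\Sigma$ is a factor part plus a residual of bounded operator norm. Problem (1) is strongly NP-hard in this model for every $\gamma$. Indeed, let $\mu=0$ and $m=0$, and let $\Sigma$ be $3I$ plus the adjacency matrix of a cubic graph. Then $F^\star=(3\sigma+1/\gamma)/(2k)$ exactly when the graph has an independent set of size $k$. We therefore also use the fact that expected returns are estimated with error.

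Section 2 gives the general statement. Here we describe a *benchmark regime*, in which:

- $\sigma$, $m$, $n/k$ and the residual norm are bounded;
- the optimal holdings can hedge the factors and the side constraints;
- the noise in each $\mu_i$ is at least of order $1/(\gamma k)$, the amount which moves a position by its typical size $1/k$.

Our first contribution is an upper bound (Theorem 1). For every residual covariance, with high probability some $D$-tree has $\exp(\tilde O(1+\gamma^2n))$ nodes. An exact algorithm attains this bound (Corollary 1).

Our second contribution is a pair of lower bounds (Theorem 2). A diagonal chosen without looking at $\mu$ can need $\exp(\Omega(\gamma n))$ nodes. Moreover, $\exp(\Omega(\gamma^2n))$ nodes can be necessary even when each node has its own diagonal.

The results also give the ridge term a new role. Our diagonal extracts nearly all of the residual variance of the securities whose inclusion is in doubt. It pays for this by leaving part of the ridge unextracted on the securities whose status is clear. This works even when no diagonal can be extracted from $\Sigma$ itself.

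### 1.2. The Scalability of Existing Diagonals

Table 1 summarizes the results. Its first row covers the maximum-trace diagonal of Frangioni and Gentile (2007). It also covers the rule of Bertsimas and Cory-Wright, which adds $I/\gamma$ to a nonnegative diagonal extracted from $\sigma\Sigma$. Their experiments on market data take $\gamma$ proportional to $n^{-1/2}$.

**Table 1.** Tree sizes in the benchmark regime, with high probability.

| Choice of diagonal | Instances | Number of nodes | At $\gamma\asymp n^{-1/2}$ |
|---|---|---|---|
| Independent of $\mu$ | some | $\exp(\Omega(\gamma n))$, if $\gamma n\gg\log n$ | $\exp(\Omega(\sqrt n))$ |
| Theorem 1 | all | $\exp(\tilde O(1+\gamma^2n))$ | quasi-polynomial |
| Arbitrary, node by node | some | $\exp(\Omega(\gamma^2n))$, if $\gamma^2n\gg\log n$ | n/a |

### 1.3. Background and Literature Review

**Diagonal extraction.** The perspective approach is due to Frangioni and Gentile (2006). Frangioni and Gentile (2007) maximize the trace of $D$. Zheng et al. (2014) and Dong et al. (2015) maximize the root bound by semidefinite optimization. Such bounds also drive variable-fixing rules (Atamtürk and Gómez 2020, Hou et al. 2026, Wada et al. 2026). These works do not bound the size of the tree.

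**Provable tractability.** Efficient exact algorithms are known when the quadratic form has special graph structure (Bhathena et al. 2026). Relaxations of sparse regression are exact, or nearly so, for planted signals and Gaussian designs (Pilanci et al. 2015, Cifuentes and Li 2026). In the other direction, Bienstock (2010) gave an exponential lower bound for branch-and-bound without the perspective reformulation.

**Smoothed analysis.** Our noise model follows Spielman and Teng (2004) and Beier and Vöcking (2006). The latter obtain efficient algorithms from pseudo-polynomial ones, which are unavailable here. Dey et al. (2023) bound the trees of random linear integer programs with a fixed number of constraints.

**Connection to our approach.** We build a diagonal certificate around the optimal solution, as is standard for planted problems (Boppana 1987). We also set aside a closed set of exceptional coordinates, in the spirit of Alon and Kahale (1997). The certificate exploits the small norm of a random principal submatrix (Bourgain and Tzafriri 1987, Tropp 2008).

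The difficulty is that nothing is planted here: the relevant submatrix is selected by the solution of an NP-hard problem. We show that this selection is *spread* in the sense of Frankston et al. (2021). The theorem of Park and Pham (2024) then lets us compare it with an independent sample.

### 1.4. Structure

- Section 2 states the model, the main theorem and the algorithm.
- Section 3 constructs the diagonal, given a set of exceptional securities.
- Section 4 shows that a small exceptional set exists.
- Section 5 proves the lower bounds.

**Notation.** We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $[n]$ for $\{1,\dots,n\}$, where $n\ge2$. Calligraphic letters denote sets, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes an absolute constant which may change between occurrences, and $\tilde O$ hides powers of $\log n$.

## 2. A Market Model and an Exact Algorithm

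We assume that Problem (1) is feasible and that all data other than $\mu$ are deterministic.

**Assumption 1.** $\Sigma=BB^\top+\Psi$ with $\Psi\succeq0$ and $\|\Psi\|\le\rho$. Moreover, $\gamma\sigma\Sigma_{ii}\le1$ for all $i$.

**Assumption 2.** The $\mu_i$ are independent and have densities bounded by $\phi$.

The optimal value is concave in $\mu$, and hence differentiable almost everywhere. The optimal portfolio $x^\star$ is therefore almost surely unique. Let $\mathcal S$ be its support and $z^\star$ the indicator vector of $\mathcal S$.

**Definition 1.** For $\chi\ge0$, let $d_\chi:=\frac12\min\{k,\sqrt{k/\chi}\}$. A set of $k$ securities is *$\chi$-hedged* if the following holds. For each subset $\mathcal T$ which omits at most $d_\chi$ of them, and all $i,j\in[n]$, some $v$ supported on $\mathcal T$ satisfies

$$e^\top v=0,\qquad A(e_j-e_i+v)=0,\qquad k\|v\|_\infty^2+\gamma\sigma\|B^\top(e_j-e_i+v)\|^2\le\chi .$$

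In words, small changes to the other positions can offset the exposure created by a swap. If $m=0$, then $v=0$ shows that every support is $\chi$-hedged with $\chi=\gamma\sigma\max_{i,j}\|B^\top(e_i-e_j)\|^2$. Dispersed loadings give a smaller value, as we prove in Appendix A.

**Proposition 1.** *Suppose that $n/k$ is bounded, and that the vectors $(B^\top e_i,Ae_i)$ are drawn independently from a fixed bounded density on $[-1,1]^s$. Then, with probability $1-e^{-\Omega(n)}$, every set of $k$ securities is $\chi$-hedged with $\chi=O(1/n)$.*

Fix $\chi$ and define

$$a:=\gamma\sigma\rho,\quad\Phi:=(m+1)^2\max\Big\{\frac kn,\frac\phi{\gamma k}\Big\},\quad\Lambda:=n\Phi\chi,\quad L:=\log\big(2n(1+\Phi)\big).$$

**Theorem 1.** *For a sufficiently large absolute constant $C_1$, let*

$$R:=C_1L^{10}\,(1+\Lambda)\,\big(1+m+\Lambda+n\Phi(1+\Phi)a^2\big).$$

*Under Assumptions 1 and 2, the following holds with probability at least $1-1/n$. If $\mathcal S$ has $k$ elements and is $\chi$-hedged, then there are an admissible $D$ and a set $\mathcal E$ of at most $R$ securities such that $b_D(\nu)>F^\star$ for every node $\nu$ which fixes all of $\mathcal E$ and disagrees with $z^\star$ in more than $R$ variables.*

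**Remark 1.** Formally, the benchmark regime is the one in which $\sigma$, $\rho$, $m$, $n/k$, $\Phi$ and $\Lambda$ are bounded. There, $R=\tilde O(1+\gamma^2n)$.

**Remark 2.** If $m=0$ and $|\mathcal S|<k$, then any one security can be added to the portfolio. Hence $x^\star$ satisfies the optimality conditions of the problem without the cardinality constraint, and one convex quadratic problem finds it.

The diagonal in Theorem 1 depends on $x^\star$, but an algorithm need not know it. The bound $b^\star(\nu):=\sup_Db_D(\nu)$ dominates it at every node, and is the value of a semidefinite problem of polynomial size (Zheng et al. 2014).

> **Algorithm 1.** An exact method for Problem (1).
>
> 1. Solve (1) without the cardinality constraint. If the solution is $k$-sparse, return it.
> 2. For $j=0,1,2,\dots$ and each $\mathcal E\subseteq[n]$ with $|\mathcal E|\le j$, run best-first branch-and-bound with the bound $b^\star$. Branch in a fixed order which begins with $\mathcal E$, and abandon the run after $2(n+1)^{j+1}$ nodes.
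> 3. When a run selects a node which fixes every variable, return that node's optimal portfolio.

**Corollary 1.** *Algorithm 1 always returns a certifiably optimal portfolio. Whenever the $D$ and $\mathcal E$ of Theorem 1 exist, some $D$-tree has at most $2(n+1)^{R+1}$ nodes, and Algorithm 1 solves $n^{O(R)}$ semidefinite problems.*

*Proof of Corollary 1.* Some open node always contains an optimal support, so best-first search selects only nodes with bound at most $F^\star$. This gives correctness.

Now branch on $\mathcal E$ first, using either $b_D$ or $b^\star$. Every selected node disagrees with $z^\star$ in at most $R$ variables, and there are at most $(n+1)^R$ such nodes at each depth. Hence the algorithm stops by $j=\lceil R\rceil$. ∎

For example, take $m=0$, bounded $\sigma$ and $\rho$, loadings as in Proposition 1, and $\gamma\asymp n^{-1/2}$. Let $\mu$ be the mean of $T=O(n)$ independent Gaussian returns with covariance $\Sigma$ and any expectation, and suppose that $\Psi\succeq\psi I$ for a constant $\psi>0$. Then $\mu$ has an independent $N(0,\psi I/T)$ summand. After conditioning on the rest, Assumption 2 holds with $\phi=O(\sqrt n)$. With probability $1-O(1/n)$, Algorithm 1 therefore solves Problem (1) using $\exp(O(\log^{11}n))$ semidefinite problems.

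## 3. Constructing the Diagonal

This section is deterministic. We assume that $\mathcal S$ has $k$ elements and is $\chi$-hedged. Let $\eta>0$ be a sufficiently small absolute constant, on which the constants $C$ do not depend, and set

$$t:=\eta^{-2}\Big((1+\Phi)a^2L^6+\chi+\frac{m+1}{n\Phi}\Big).\tag{3}$$

Until the proof of Theorem 1, we assume that

$$t\le\eta^2,\qquad\Phi tL\le\eta,\qquad d_\chi\ge2.\tag{4}$$

In particular, $t$ and $\varepsilon:=a+\chi$ are at most $1/100$.

### 3.1. An Expansion Around the Optimal Portfolio

Let $P:=\gamma\sigma\Psi$ and $G:=\gamma\sigma BB^\top$, so that $\gamma Q=I+P+G$. Let $P^\circ$ be $P$ with its diagonal set to zero. Both $P$ and $P^\circ$ have norm at most $a$.

By the optimality conditions on the support $\mathcal S$, there are multipliers $\lambda$ and $\pi$ such that

$$y:=\gamma\mu+\lambda e+A^\top\pi-(P+G)x^\star$$

satisfies $y_i=x_i^\star$ on $\mathcal S$, and such that $\pi^\top A(x-x^\star)\ge0$ whenever $l\le Ax\le u$. If $e^\top x=1$ and $h=x-x^\star$, then

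$$\gamma(F(x)-F^\star)=g(h)+\tfrac12h^\top Gh+\pi^\top Ah,\tag{5}$$

where

$$g(h):=g_0(h)+\tfrac12h^\top Ph,\qquad g_0(h):=\tfrac12\|h\|^2-\sum_{j\notin\mathcal S}y_jh_j .$$

Let $\theta\le1/k$ be the smallest position in $x^\star$, and let $\hat y_i:=\max\{y_i,0\}$. For $\mathcal J\subseteq[n]$, let $h^{\mathcal J}$ equal $-\hat y_i$ on $\mathcal J\cap\mathcal S$, $\hat y_i$ on $\mathcal J\setminus\mathcal S$, and zero elsewhere. This vector changes the status of each security in $\mathcal J$. We call $\mathcal J$ a *$d$-swap* if $|\mathcal J\cap\mathcal S|=|\mathcal J\setminus\mathcal S|=d$.

**Lemma 1.** *(i) Every $j\notin\mathcal S$ has $y_j\le(1+\varepsilon)\theta$.*

*(ii) Every $d$-swap $\mathcal J$ with $d\le d_\chi/2$ has $g(h^{\mathcal J})\ge-C\theta^2(a^2d+\chi d^2)$.*

*Proof of Lemma 1.* (i) Let $x_i^\star=\theta$, and take $v$ from Definition 1 with $\mathcal T=\mathcal S\setminus\{i\}$. Then $x^\star+\theta(e_j-e_i+v)$ is feasible. By (5), $0\le\frac12\theta^2(1+a)(2+\chi)-\theta y_j$, which gives the claim.

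(ii) Write $h=h^{\mathcal J}$. We may assume that $g(h)<0$. Since $P\succeq0$, this implies $\sum_{\mathcal J\cap\mathcal S}\hat y_i^2<\sum_{\mathcal J\setminus\mathcal S}\hat y_j^2$. The $\hat y_i$ on the left are at least $\theta$, and the $\hat y_j$ on the right are at most $(1+\varepsilon)\theta$. Hence both $\sum_{\mathcal J\cap\mathcal S}\hat y_i$ and $\sum_{\mathcal J\setminus\mathcal S}\hat y_j$ lie between $d\theta/(1+\varepsilon)$ and $d\theta(1+\varepsilon)$, and

$$|e^\top h|\le2\varepsilon\theta d,\qquad\|h\|_1\le3\theta d,\qquad\|h\|^2\le3\theta^2d .$$

Let $\mathcal T=\mathcal S\setminus\mathcal J$, and subtract $e^\top h/|\mathcal T|$ from each coordinate of $h$ in $\mathcal T$. The result sums to zero, so it is a nonnegative combination of vectors $e_j-e_i$ with total weight at most $3\theta d$. Add the same combination of their hedges from Definition 1. We obtain a vector $h+w$, with $w$ supported on $\mathcal T$, such that $e^\top(h+w)=0$, $A(h+w)=0$ and

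$$(h+w)^\top G(h+w)\le9\theta^2d^2\chi,\qquad\|w\|_\infty\le\frac{4\varepsilon\theta d}k+3\theta d\sqrt{\frac\chi k}\le\theta .$$

Thus $x^\star+h+w$ is feasible, and $\|w\|^2\le C\theta^2(a^2d+\chi d^2)$. As $h$ and $w$ have disjoint supports, (5) gives

$$0\le g(h)+C\big(\|w\|^2+a^2\|h\|^2+\theta^2d^2\chi\big).\qquad∎$$

### 3.2. Marginal Securities

Define the *scores*

$$s_i:=(1+P_{ii})\hat y_i^2\quad(i\in\mathcal S),\qquad s_j:=(1-P_{jj})\hat y_j^2\quad(j\notin\mathcal S).$$

Let $s_{(k)}$ be the $k$th largest score. Let the *threshold* $\tau$ be the smallest integer power of $1+t$ which is at least $s_{(k)}$. By Lemma 1(i), $\theta^2\le s_{(k)}\le(1+\varepsilon)^2\theta^2$, so $\theta^2\le\tau\le1.1\theta^2$.

The *margin* of security $i$ is $M_i:=s_i-\tau$ if $i\in\mathcal S$, and $M_i:=\tau-s_i$ otherwise. We write

$$M(\mathcal J):=\sum_{i\in\mathcal J}M_i,\qquad r_i:=\min\{|s_i/\tau-1|,\tfrac12\},\qquad\|h\|_r^2:=\sum_ir_ih_i^2 .$$

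A security is *marginal* if $r_i<1/2$, and *misplaced* if $M_i<0$. Marginal securities have $\hat y_i^2\le2\tau$. Misplaced securities have scores in $[\theta^2,1.1\theta^2]$, and so are marginal. Direct calculation gives

$$\Gamma(\mathcal J):=g(h^{\mathcal J})+\tfrac\tau2\big(|\mathcal J\setminus\mathcal S|-|\mathcal J\cap\mathcal S|\big)=\tfrac12M(\mathcal J)+\tfrac12(h^{\mathcal J})^\top P^\circ h^{\mathcal J}.\tag{6}$$

We seek a small set $\mathcal E$ of marginal securities with three properties.

- **(E1)** $r_i\ge t$ outside $\mathcal E$, and $|h^\top P^\circ h|\le\frac1{100}\|h\|_r^2$ for all $h$ supported outside $\mathcal E$.
- **(E2)** $\mathcal E$ contains every misplaced security.
- **(E3)** $|h^\top P\bar h|\le\frac1{100}\sqrt t\,\|h\|_r\|\bar h\|$ for all $h$ supported outside $\mathcal E$ and $\bar h$ supported on $\mathcal E$.

The first two properties pass to supersets, and the first nearly implies the second.

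**Lemma 2.** *If $\mathcal E$ satisfies (E1), then at most $|\mathcal E|$ misplaced securities lie outside $\mathcal E$.*

*Proof of Lemma 2.* Suppose that $i\in\mathcal S$ and $j\notin\mathcal S$ are both misplaced and outside $\mathcal E$. By (6) and (E1),

$$\Gamma(\{i,j\})\le-0.49\,\tau(r_i+r_j)\le-0.98\,\tau t.$$

This contradicts Lemma 1(ii), since $a^2+\chi\le\eta^2t$. Hence the misplaced securities outside $\mathcal E$ are either all held or all unheld.

Let $\mathcal S'$ index $k$ largest scores. Outside $\mathcal E$ we have $r_i\ge t$, so a security there is misplaced exactly when it lies in $\mathcal S\setminus\mathcal S'$ or $\mathcal S'\setminus\mathcal S$. These two sets have the same size, and one of them is contained in $\mathcal E$. ∎

### 3.3. The Diagonal and Its Cuts

Given $\mathcal E$, we set $D:=(I+\Delta)/\gamma$, where $\Delta$ is diagonal with

$$\Delta_{ii}:=P_{ii}-\frac{r_i}{50}\quad(i\notin\mathcal E),\qquad\Delta_{ii}:=-\frac t{100}\quad(i\in\mathcal E).\tag{7}$$

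**Proposition 2.** *Let $\mathcal E$ be a set of at most $d_\chi/2$ marginal securities which satisfies (E1)–(E3). Then $D$ is admissible. Moreover, $b_D(\nu)>F^\star$ for every node $\nu$ which fixes all of $\mathcal E$ and disagrees with $z^\star$ in more than $C(|\mathcal E|+\chi|\mathcal E|^2/t)$ variables.*

*Proof of Proposition 2.* Let $h$ be supported outside $\mathcal E$ and $\bar h$ on $\mathcal E$. By (E1), (E3) and $P\succeq0$,

$$(h+\bar h)^\top(P-\Delta)(h+\bar h)\ge\tfrac1{100}\big(\|h\|_r-\sqrt t\,\|\bar h\|\big)^2\ge0 .$$

Hence $D\preceq Q$. Also $\Delta\succeq-I/100$, so $D$ is admissible.

*Step 1: a cut for the node.* Let $\mathcal J_0$ be the part of $\mathcal E$ on which $\nu$ disagrees with $z^\star$. Put $\bar h=h^{\mathcal J_0}$ and

$$\tilde g(h):=g(h)-\tfrac12(h-\bar h)^\top(P-\Delta)(h-\bar h)\le g(h).$$

By (2) and (5), every $(x,z)$ which is feasible at $\nu$ satisfies

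$$\gamma(F_D(x,z)-F^\star)\ge\tilde g(x-x^\star)+\tfrac12\sum_i(1+\Delta_{ii})x_i^2(1/z_i-1).$$

The Hessian of $\tilde g$ is $I+\Delta$. Up to a constant, the right-hand side therefore has the form $\sum_i[(1+\Delta_{ii})x_i^2/(2z_i)-\beta_ix_i]$. Its minimum over $x\ge0$ is an affine function $\ell(z)$. The node's polytope of vectors $z$ has binary vertices, so it suffices to show that $\ell(z)>0$ at each of them.

*Step 2: the cut at a binary point.* Such a $z$ differs from $z^\star$ on a swap $\mathcal J=\mathcal J_0\cup\mathcal J_1$, where $\mathcal J_1$ is disjoint from $\mathcal E$. Put $h^1=h^{\mathcal J_1}$.

Consider the vectors $h$ for which $x^\star+h$ is nonnegative and supported on the support of $z$. On this set, $g_0$ is minimized at $h^{\mathcal J}$, and $g_0(h)\ge g_0(h^{\mathcal J})+\frac12\|h-h^{\mathcal J}\|^2$. The function $\tilde g-g_0$ has Hessian $\Delta$, and its gradient at $h^{\mathcal J}$ is $P\bar h+\Delta h^1$. Therefore

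$$\ell(z)\ge\tilde g(h^{\mathcal J})-\|P\bar h+\Delta h^1\|^2 .$$

Since $\mathcal J$ is a swap, (6) and (7) give

$$\tilde g(h^{\mathcal J})=\Gamma(\mathcal J_0)+\tfrac12M(\mathcal J_1)-\tfrac1{100}\|h^1\|_r^2+(h^1)^\top P\bar h .$$

By (E1) and (E2), every $i\notin\mathcal E$ has $M_i\ge r_i\tau\ge t\tau$. It also has $r_i\hat y_i^2\le2M_i$. Indeed, either $s_i\le3\tau/2$ and $\hat y_i^2\le2\tau$, or $i\in\mathcal S$ and $M_i\ge s_i/3$.

Write $M=M(\mathcal J_1)$ and $U=t\tau|\mathcal E|$. Then $\|h^1\|_r^2\le2M$ and $t\|\bar h\|^2\le2U$, so (E3) gives $|(h^1)^\top P\bar h|\le(M+U)/100$. Also $a^2\le t/10^4$, and $\Delta_{ii}^2\le r_i/5000$ outside $\mathcal E$. Hence $\|P\bar h+\Delta h^1\|^2\le(M+U)/1000$. Altogether,

$$\ell(z)\ge\Gamma(\mathcal J_0)+M/3-U.\tag{8}$$

*Step 3: comparison with a small swap.* By hypothesis we may assume that $|\mathcal J|\ge14|\mathcal E|$. Then $\mathcal J_1$ contains at least $6|\mathcal E|$ held and $6|\mathcal E|$ unheld securities. Complete $\mathcal J_0$ to a $d$-swap with $d\le|\mathcal E|$, by adding a set $\mathcal J_2\subseteq\mathcal J_1$ of securities of the missing kind with the smallest margins. Then $M(\mathcal J_2)\le M/6$. By (6), (E1) and (E3),

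$$\Gamma(\mathcal J_0\cup\mathcal J_2)\le\Gamma(\mathcal J_0)+M(\mathcal J_2)+U .$$

Lemma 1(ii) bounds the left-hand side from below. Substituting into (8) yields

$$\ell(z)\ge M/6-C\tau\big(t|\mathcal E|+\chi|\mathcal E|^2\big).$$

Since $M\ge t\tau|\mathcal J|/2$, the result follows. ∎

## 4. Bounding the Number of Exceptional Securities

### 4.1. The Marginal Securities Are Spread

A *cell* is a pair $(i,\kappa)$, where $i\in[n]$ and $\kappa$ is an integer between $0$ and $1/(2t)$. Let $\mathcal X$ be the set of cells, so that $\log|\mathcal X|\le2L$. A random set $\mathcal K\subseteq\mathcal X$ is *$p$-spread* if $\Pr(\mathcal G\subseteq\mathcal K)\le p^{|\mathcal G|}$ for every $\mathcal G\subseteq\mathcal X$.

For each possible support $\mathcal S$, fix $\mathcal O\subseteq\mathcal S$ whose columns $(1,Ae_i)$ form a basis of maximum volume for the span of the columns of $\mathcal S$. Then $|\mathcal O|\le m+1$. By Cramer's rule, every column of $\mathcal S$ is a combination of the columns of $\mathcal O$ with coefficients in $[-1,1]$.

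For a *deterministic* $\tau>0$, define $r_i$ as before and let

$$\mathcal K_\tau:=\{(i,\lfloor r_i/t\rfloor):\ r_i<1/2,\ i\notin\mathcal O\}.$$

We set $\mathcal K_\tau=\emptyset$ unless $x^\star$ is unique and $\mathcal S$ is a $\chi$-hedged set of size $k$.

**Lemma 3.** *The set $\mathcal K_\tau$ is $(C\Phi t\,k\sqrt\tau)$-spread.*

The unheld securities are handled by conditioning, as in Beier and Vöcking (2006). The held securities need a volume comparison of Alexandrov–Bakelman–Pucci type.

*Proof of Lemma 3.* Let $\mathcal G$ consist of cells of distinct securities, since otherwise the probability is zero. At the cost of a factor $2^{|\mathcal G|}$, we prescribe which of these securities are held, forming $\mathcal J_1$, and which are not, forming $\mathcal J_0$. The event $\mathcal G\subseteq\mathcal K_\tau$ then confines each corresponding $y_i$ to a deterministic set $\mathcal I_i$ of measure at most $2t\sqrt\tau$.

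On this event, $x^\star$ is the unique solution of the problem with $\mathcal J_0$ deleted, which does not involve $\mu_{\mathcal J_0}$. By Definition 1, every column $(1,Ae_j)$ lies in the span of the columns of $\mathcal S$. Hence $y_j-\gamma\mu_j$ is also determined without $\mu_{\mathcal J_0}$. Integrating over $\mu_{\mathcal J_0}$ gives a factor $(2\phi t\sqrt\tau/\gamma)^{|\mathcal J_0|}$.

Now consider the problem with $\mathcal J_0$ deleted, and fix all returns outside $\mathcal J_1$. Let $\mathcal Z$ be the set of $\mu_{\mathcal J_1}$ for which its solution $x$ is unique, holds $\mathcal J_1$ outside the basis $\mathcal O$, and has $x_i\in\mathcal I_i$ on $\mathcal J_1$.

At a point of $\mathcal Z$, each $i\in\mathcal J_1$ has a direction $d_i=e_i-\sum_{o\in\mathcal O}c_{io}e_o$ with $e^\top d_i=0$, $Ad_i=0$ and $\|d_i\|_1\le m+2$. Small moves along these directions are feasible. Let $H$ be their Gram matrix under $Q$. Since $Q_{jj}\le2/\gamma$, Hadamard's inequality gives

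$$\det H\le\big(2(m+2)^2/\gamma\big)^{|\mathcal J_1|}.$$

Let $V(\mu_{\mathcal J_1})$ be the negative of the optimal value. It is convex, with subgradient $x_{\mathcal J_1}$. Optimizing over the directions $d_i$ shows that, for small $\zeta$,

$$V(\mu_{\mathcal J_1}+\zeta)\ge V(\mu_{\mathcal J_1})+\zeta^\top x_{\mathcal J_1}+\tfrac12\zeta^\top H^{-1}\zeta .$$

If two points shared a subgradient, then $V$ would be affine between them, contradicting this inequality. So the map $\mu_{\mathcal J_1}\mapsto x_{\mathcal J_1}$ is injective on $\mathcal Z$.

Partition $\mathcal Z$ into finitely many parts according to the support and the active constraints. On each part, $x$ minimizes $F$ over a fixed affine space whose direction space $\mathcal L$ contains every $d_i$. The map is therefore affine, with a symmetric Jacobian $J$ satisfying

$$\zeta^\top J\zeta=\max_{h\in\mathcal L}\big(2\zeta^\top h_{\mathcal J_1}-h^\top Qh\big)\ge\zeta^\top H^{-1}\zeta .$$

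The images of the parts are disjoint subsets of $\prod_i\mathcal I_i$. Hence $\mathcal Z$ has volume at most $(4(m+2)^2t\sqrt\tau/\gamma)^{|\mathcal J_1|}$. Multiplying by $\phi^{|\mathcal J_1|}$ completes the proof. ∎

### 4.2. From Independent Sets to Spread Sets

We use two published results.

**Park and Pham (2024).** There is an absolute constant $K$ with the following property. Let $\mathfrak F$ be a family of subsets of $\mathcal X$ which is closed under taking supersets. Suppose that a set containing each element independently with probability $p'$ lies in $\mathfrak F$ with probability at most $1/2$. Then there is a *cover* $\mathfrak G$ such that each member of $\mathfrak F$ contains a member of $\mathfrak G$, and

$$\sum_{\mathcal G\in\mathfrak G}q^{|\mathcal G|}\le\tfrac12,\qquad q=\frac{p'}{K\log|\mathcal X|}.\tag{9}$$

**The matrix Chernoff bound (Tropp 2012).** Let $X_i\succeq0$ be independent matrices of order at most $n$, with $\|X_i\|\le b$. With probability at least $1-\xi$,

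$$\Big\|\sum_iX_i\Big\|\le6\Big\|\sum_i\mathbb EX_i\Big\|+b\log_2(n/\xi).\tag{10}$$

For $\mathcal Y\subseteq\mathcal X$, define

$$w_i(\mathcal Y):=\sum_{\kappa\ge1:\,(i,\kappa)\in\mathcal Y}\frac1{\kappa t},\qquad W(\mathcal Y):=\mathrm{Diag}(w(\mathcal Y)).$$

Let $P_{\mathcal E,i}$ denote column $i$ of $P$ restricted to the rows in $\mathcal E$.

**Lemma 4.** *Let $\mathcal K$ have at most one cell per security and be $p$-spread with $p=C\Phi t$. With probability at least $1-e^{-3L}$, both of the following hold.*

*(i) There is a set $\mathcal E_0$ of at most $Cn\Phi tL$ securities of $\mathcal K$, including all those with $\kappa=0$, whose deletion leaves $W(\mathcal K)^{1/2}P^\circ W(\mathcal K)^{1/2}$ with norm at most $1/200$.*

*(ii) Every $\mathcal E_1\subseteq[n]$ can be extended, by at most $CL|\mathcal E_1|$ securities of $\mathcal K$, to a set $\mathcal E$ with*

$$\Big\|\sum_{i\notin\mathcal E}w_i(\mathcal K)P_{\mathcal E,i}P_{\mathcal E,i}^\top\Big\|\le\frac t{20000}.$$

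*Proof of Lemma 4.* Let $q=8p$ and define $p'$ by (9). By (4), $p'\le C\Phi tL\le1$. Let $\mathcal Y$ contain each cell independently with probability $p'$. The weights $w_i=w_i(\mathcal Y)$ are independent, with

$$\mathbb Ew_i\le C\Phi L^2,\qquad w_i\le CL/t .$$

*Part (i) for $\mathcal Y$.* Delete security $i$ if $(i,0)\in\mathcal Y$, or if row $i$ of $W^{1/2}P^\circ W^{1/2}$ has squared norm above $\eta/L^3$. The expected squared Frobenius norm of this matrix is at most $C\Phi^2L^4na^2$. By (3) and Markov's inequality, at most $Cn\Phi tL$ securities are deleted with probability at least $3/4$.

Label the securities by binary strings of length $\lceil\log_2n\rceil$. Each prefix defines a block $\mathcal I\times\mathcal J$, whose rows continue the prefix with 0 and whose columns continue it with 1. These fewer than $2n$ blocks and their transposes cover the off-diagonal entries. Prefixes of equal length involve disjoint securities. Hence the norm of the matrix is at most $CL$ times the largest norm of a block.

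Fix a block. Applying (10) to the columns gives, except with probability $1/(16n)$,

$$\big\|P_{\mathcal I\mathcal J}W_{\mathcal J}^{1/2}\big\|^2\le C\Phi L^2a^2+CL^2a^2/t\le CL^2a^2/t .$$

Condition on $W_{\mathcal J}$. The rows of $W_{\mathcal I}^{1/2}P_{\mathcal I\mathcal J}W_{\mathcal J}^{1/2}$ are now independent. Replace those with squared norm above $\eta/L^3$ by zero, which affects only deleted rows. By (10), except with probability $1/(16n)$, the block then has squared norm at most

$$C\Phi L^4a^2/t+C\eta/L^2\le C\eta/L^2.$$

With probability at least $3/4$ this holds for every block. The matrix left after deletion then has norm at most $C\sqrt\eta\le1/200$.

*Part (i) for $\mathcal K$.* Consider the sets of cells for which no deletion of the above size removes every security with $\kappa=0$ and leaves norm at most $1/200$. This family is closed under taking supersets, and it contains $\mathcal Y$ with probability at most $1/2$. Let $\mathfrak G$ be its cover.

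Take a maximal collection of disjoint members of $\mathfrak G$ inside $\mathcal K$, with union $\mathcal U$. Then $\mathcal K\setminus\mathcal U$ contains no member of $\mathfrak G$, so it admits a deletion. By spreadness,

$$\Pr(|\mathcal U|\ge N)\le2^{-N}\prod_{\mathcal G\in\mathfrak G}\big(1+(2p)^{|\mathcal G|}\big)\le2^{1-N}.$$

Take $N=CL$, and delete the securities of $\mathcal U$ as well. This is affordable because $n\Phi t\ge1$. Securities with no cell in $\mathcal K$ have weight zero and need not be deleted.

*Part (ii).* Call a cell $(i,\kappa)$ with $\kappa\ge1$ *heavy for $\mathcal E$* if $\|P_{\mathcal E,i}\|^2/(\kappa t)>\eta t/L$. A heavy cell stays heavy as $\mathcal E$ grows. Since $\sum_i\|P_{\mathcal E,i}\|^2\le a^2|\mathcal E|$, the number of heavy cells is at most

$$\frac{a^2L}{\eta t^2}\,|\mathcal E|\le\frac{|\mathcal E|}{2q}.\tag{11}$$

Call a cell *light for $\mathcal E$* if it has $\kappa\ge1$ and $i\notin\mathcal E$, and is not heavy. By (10), with probability at least $1/2$, the sum of $P_{\mathcal E,i}P_{\mathcal E,i}^\top/(\kappa t)$ over the light cells of $\mathcal Y$ has norm at most

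$$C\Phi L^2a^2+C\eta t\le t/20000.$$

Let $\mathfrak G_{\mathcal E}$ cover the sets of cells for which this norm exceeds $t/20000$. For the purpose of testing $\mathcal K$, we keep only those members which consist of light cells of distinct securities.

Starting from $\mathcal E=\mathcal E_1$, repeatedly apply the first rule which is available, breaking ties in a fixed order.

1. If some heavy cell $(i,\kappa)$ with $i\notin\mathcal E$ has not been queried, query it. Add $i$ to $\m\mathcal E$ if the cell lies in $\mathcal K$.
2. If $\mathcal K$ contains a member of $\mathfrak G_{\mathcal E}$, add its securities to $\mathcal E$.

When neither rule is available, $\mathcal E$ satisfies the inequality in (ii). It remains to bound the number of additions.

Consider the tree of possible histories, stopped once $N\ge N_0$ securities have been added, where $N_0\ge|\mathcal E_1|$. Give a failed query weight $1/(1+q)$, a successful query weight $q/(1+q)$, and the choice of $\mathcal G$ weight $q^{|\mathcal G|}$. The weights leaving any vertex sum to at most one. Hence so do the products of the weights along the stopped histories.

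By (11), a history with $N$ additions makes at most $(|\mathcal E_1|+N)/(2q)\le N/q$ queries. Its weight is therefore at least $(q/\mathrm e)^N$. It requires $N$ specified cells to lie in $\mathcal K$, so its probability is at most $p^N$. The probability of reaching $N_0$ additions is thus at most $(\mathrm e/8)^{N_0}$.

Finally, take $N_0=CL|\mathcal E_1|$ and apply a union bound over the nonempty sets $\mathcal E_1$. ∎

### 4.3. Proof of Theorem 1

Let $N:=Cn\Phi tL^2$, which will be our bound on $|\mathcal E|$. By (3), both $N(1+\Lambda)$ and $N+\chi N^2/t$ are at most $C_\eta R/C_1$, where $C_\eta$ depends only on $\eta$.

If $R\ge2k$, the theorem is trivial, because a node with more than $2k$ disagreements is infeasible. Otherwise, taking $C_1$ large makes $N(1+\Lambda)/k$ as small as we wish. Since $n\Phi\ge k$, this implies (4) and $N\le d_\chi/2$.

The threshold is a power of $1+t$ which is at most $1.1/k^2$. By Lemma 3, $\Pr(\mathcal K_\tau\ne\emptyset)\le Cn\Phi k\sqrt\tau$. Summing a geometric series, we find that, except with probability $1/(2n)$, $\mathcal K_\tau$ is empty for all powers with $k\sqrt\tau\le e^{-CL}$.

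At most $CL/t\le e^{2L}$ powers remain, and we apply Lemma 4 to each. Hence, with probability at least $1-1/n$, the conclusions of Lemma 4 hold at the actual threshold.

Let $\mathcal E_0'$ consist of $\mathcal E_0$ and the marginal members of $\mathcal O$. Every security outside $\mathcal E_0'$ has $r_i\ge t$, and has either $1/r_i\le w_i(\mathcal K_\tau)$ or $r_i=1/2$. Split a vector $h$ supported outside $\mathcal E_0'$ into its marginal part $h'$ and the remainder $h''$. Then

$$|h^\top P^\circ h|\le\tfrac1{200}\|h'\|_r^2+3a\|h\|\|h''\|\le\Big(\tfrac1{200}+\tfrac{5a}{\sqrt t}\Big)\|h\|_r^2 .$$

So $\mathcal E_0'$ satisfies (E1).

Add the misplaced securities to obtain $\mathcal E_1$. By Lemma 2, this at most doubles the size. Then extend $\mathcal E_1$ to $\mathcal E$ by Lemma 4(ii). The set $\mathcal E$ consists of at most $N$ marginal securities and satisfies (E1) and (E2). For $\bar h$ supported on $\mathcal E$,

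$$\sum_{i\notin\mathcal E}\frac{(P\bar h)_i^2}{r_i}\le\Big(2a^2+\frac t{20000}\Big)\|\bar h\|^2\le\frac t{10^4}\|\bar h\|^2 .$$

This gives (E3) by the Cauchy–Schwarz inequality, and Proposition 2 completes the proof. ∎

## 5. Lower Bounds on the Size of the Tree

Let $n=2k$ and $m=0$. Divide the securities into $k$ pairs of perfectly correlated *twins*, so that $\Sigma$ is block diagonal with all-ones $2\times2$ blocks. Let $\mu_i=\xi_i/\phi$, where the $\xi_i$ are independent and uniform on $[0,1]$. Assume that

$$\Phi=\frac\phi{\gamma k}\ge4,\qquad\delta:=2\gamma\sigma\Phi\le\frac1{10}.$$

Here $B=0$, $\rho=2$ and $\chi=0$, so Theorem 1 gives $R=O(L^{10}(1+n\delta^2))$.

**Theorem 2.** *There is an absolute constant $C$ for which the following hold.*

*(a) Let $n\delta\ge C\log n$, and let $D$ be admissible and independent of $\mu$. With probability at least $1-1/n$, every $D$-tree has at least $\exp(n\delta/C)$ leaves.*

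*(b) Let $n\delta^2\ge C\log n$. With probability at least $1-1/n$, every tree whose leaves satisfy $b^\star\ge F^\star$ has at least $\exp(n\delta^2/C)$ leaves.*

**Remark 3.** The quantity $\delta=2\sigma\phi/k$ does not depend on $\gamma$. Both bounds therefore persist, for fixed noise, however strong the regularization is made.

*Proof of Theorem 2.* Write $\alpha=\gamma\sigma\le1/80$ and $\beta_i=\gamma\mu_i+\lambda$, and let $i'$ denote the twin of $i$. Then $y_i=\beta_i-\alpha(x_i^\star+x_{i'}^\star)$.

*Step 1: the optimal portfolio.* Let $x_{\max}\ge1/k$ be the largest position. The $\beta_i$ differ by at most $1/(4k)$, so they are all at least $3x_{\max}/4$. Every unheld security thus has $y_j>0$, which forces $|\mathcal S|=k$. Every held security has $(1+\alpha)x_i^\star\ge(3/4-\alpha)x_{\max}$, so all positions lie in $[1/(2k),2/k]$.

A held security has $\beta_i\ge(1+\alpha)\theta$. Moving the smallest position to an unheld security $j$ cannot help, so (5) gives $\beta_j\le(1+\alpha)\theta+\alpha x_{j'}^\star$. Hence there is a level $\bar\xi$ such that:

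- held securities have $\xi_i\ge\bar\xi$;
- unheld securities have $\xi_j\le\bar\xi+\delta$;
- unheld securities with an unheld twin have $\xi_j\le\bar\xi$.

By concentration of the median, $\bar\xi\in[0.3,0.6]$ except with probability $1/(2n)$.

*Step 2: many marginal pairs.* Testing $Q-D\succeq0$ on $e_i-e_{i'}$ gives

$$\gamma(D_{ii}+D_{i'i'})\le2.\tag{12}$$

In case (a), call a twin with $\gamma D_{ii}\le1$ the *first* of its pair. In case (b), choose the first twins arbitrarily.

Let $\omega=\delta/100$. Call a pair *high* if its first twin has $\xi\in(\bar\xi,\bar\xi+\omega)$, and *low* if it has $\xi\in(\bar\xi-\omega,\bar\xi)$. In both definitions we also require the second twin to have $\xi<1/4$ in case (a), and $\xi\in(\bar\xi-\omega,\bar\xi)$ in case (b).

Apply Chernoff's inequality to a grid of mesh $\omega/3$. Except with probability $1/(2n)$, every $\bar\xi\in[0.3,0.6]$ has at least $N$ high and $N$ low pairs. Here $N$ is even, and $N=\Omega(n\delta)$ in case (a) while $N=\Omega(n\delta^2)$ in case (b).

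Select $N$ pairs of each kind. Among these pairs, $x^\star$ holds exactly the first twins of the high pairs. Let $w\ge1/(2k)$ be their average weight.

*Step 3: no leaf is large.* Re-draw $z^\star$ independently on each of the $2N$ pairs. With probability $1/2$, select neither twin. Otherwise, select the first twin in case (a), and a uniformly random twin in case (b). With probability at least $1/(2N+1)$, exactly $N$ securities are selected. Call such a vector $z$ *balanced*.

For a balanced $z$, let $x$ equal $wz$ on these pairs and $x^\star$ elsewhere. Equalizing the weights does not increase the quadratic term, so

$$\gamma(F(x)-F^\star)\le\frac{2Nw\omega}{\Phi k}=\frac{Nw\alpha}{25k}.$$

Consider a leaf containing $z$. Call a pair *free* if the leaf does not fix its first twin in case (a), and fixes neither twin in case (b). Suppose that at most $N/2$ of the $2N$ pairs are not free. Then we can choose $N/2$ free pairs with a selected security and $N/2$ free pairs without one.

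On these $N$ pairs, reset $z$ to $(\frac12,0)$ in case (a) or $(\frac14,\frac14)$ in case (b), keeping $x=wz$. The new point is feasible at the leaf. Its capital stays within the same window of returns, so its linear term obeys the bound above.

By (2), (12) and the choice of first twins, each of these pairs now contributes at most $w^2/4+\alpha w^2/8$ to the quadratic part of $\gamma F_D$. Previously they contributed $(1+\alpha)w^2/4$ on average. Hence

$$\gamma(F_D(x,z)-F^\star)\le Nw\alpha\Big(\frac1{25k}-\frac w8\Big)<0.$$

In case (b) this holds for every admissible $D$. In either case, it contradicts the bound required of a leaf.

So every leaf which contains a balanced $z$ has more than $N/2$ pairs which are not free. Such a leaf has probability at most $(3/4)^{N/2}$ under the re-drawing. The tree therefore has at least $(4/3)^{N/2}/(2N+1)$ leaves. ∎

## 6. Summary of Findings

In the benchmark regime, our answer to the question of which diagonal to use has three parts.

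1. The diagonal must depend on the expected returns. Otherwise the logarithm of the tree size can be of order $\gamma n$.
2. The diagonal (7), which trades ridge on clear-cut securities for residual variance on marginal ones, reduces this logarithm to $\tilde O(1+\gamma^2n)$.
3. Up to logarithmic factors, no diagonal improves on this for every market.

These results have limits. Our running time is quasi-polynomial rather than polynomial, and Algorithm 1 is not intended for direct implementation. The side constraints must be deterministic and hedgeable, which excludes minimum-return constraints, and we do not treat minimum-investment constraints. The lower bounds concern only trees which branch on the variables $z_i$.

## Appendix A. Omitted Proofs

*Proof of Proposition 1.* Write $\omega_i=(B^\top e_i,Ae_i)$. Choose a constant $w>0$ such that every slab of half-width $w$ has probability at most $k/(8n)$. Slabs in $\mathbb R^s$ have bounded VC dimension. By uniform convergence (Vapnik and Chervonenkis 1971), with probability $1-e^{-\Omega(n)}$ no such slab contains more than $k/4$ of the $\omega_i$.

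For every $\mathcal T$ with $|\mathcal T|\ge k/2$, and all $\alpha\in\mathbb R^s$ and $\alpha_0\in\mathbb R$, we then have

$$\sum_{p\in\mathcal T}|\alpha_0+\alpha^\top\omega_p|\ge\frac{kw}4\|\alpha\| .$$

Let $b=8\sqrt s/(kw)$. The support function of the convex set $\{\sum_{p\in\mathcal T}v_p(1,\omega_p):\|v\|_\infty\le b\}$ is therefore at least $2\sqrt s\,\|\alpha\|$. So this set contains every vector $(0,\omega_i-\omega_j)$. The corresponding $v$ offsets the exposures of $e_j-e_i$ exactly, and satisfies Definition 1 with $\chi=kb^2=O(1/n)$. ∎
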